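# The Limit of Iterative Maximum Likelihood on Networks Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ agents on a connected undirected graph draws an independent $N(\mu,1)$ signal. In every iteration, each agent replaces its estimator of $\mu$ by the maximum likelihood estimator given the current estimators in its neighborhood. Mossel and Tamuz introduced this process as a tractable alternative to Bayesian learning. They asked on which graphs it is efficient, how much it loses on the others, and how fast it converges.

We show that the process can simulate any computation. From a counter machine we construct a graph on which the process converges. If the machine halts, the agents reach exact agreement, with variance within a factor $1+\varepsilon$ of the optimum. If it does not, their variance stays above any prescribed multiple of the optimum.

Hence no algorithm distinguishes nearly efficient graphs from very inefficient ones, the limiting variance cannot be approximated within any constant factor, and there is no computable bound on the convergence time.

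## 1 Introduction

A network of agents who exchange estimates is also a computing device, and models of social learning differ greatly in how hard they are to predict. Under simple averaging [3], the limit and the rate of convergence can be read off the eigenvectors and eigenvalues of one matrix. For fully Bayesian agents with discrete signals, computing beliefs is PSPACE-hard [5].

Mossel and Tamuz [9] proposed a model between the two. The signals are Gaussian and the agents use what they currently see optimally, but they remember nothing else. Each iteration is then a least squares problem. They proved that the estimators of different agents become perfectly correlated, that the process is efficient on transitive graphs, and that it is inefficient on the interval of length four. Among the problems they left open are these:

- Characterize the graphs on which the limit is the optimal estimator.
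- On the other graphs, determine the price of anarchy, the ratio of the limiting variance to the optimal one.
- Determine the rate of convergence.

With perfect memory these problems have short answers. The agents always reach the optimal estimator [4], and do so within $2n\cdot\mathrm{diam}(G)$ iterations [8]. We show that without memory the second and third problems have no computable answer. Neither does the first, once an arbitrarily small loss of efficiency is tolerated.

The closest earlier result we know is Chazelle's theorem that diffusive influence systems are Turing complete [1]. There the communication graph is directed and changes with the state, according to rules that can be programmed. For majority dynamics on a fixed directed graph, deciding convergence is PSPACE-complete [2]. Least squares updates related to ours have been studied on acyclic graphs [6], where each agent acts once. In our setting the graph is fixed and undirected, the agents are identical, and the signals are i.i.d., so both the program and its initial state have to be written in the edges.

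### 1.1 Formal Definition of the Model

Let $G=(V,E)$ be a finite, connected, undirected graph on $n$ vertices. Let $N(v)$ consist of $v$ and its neighbors. The signals $X_v(0)$ are independent $N(\mu,1)$ variables. For $t\ge0$, $X_v(t+1)$ is the random variable of least variance of the form

$$\sum_{w\in N(v)}\alpha_wX_w(t),\qquad \sum_{w\in N(v)}\alpha_w=1 .$$

It is unique [9]. We say that $v$ *holds* $X_v(t)$ and *sees* the estimators held in $N(v)$. The process *converges* if all the $X_v(t)$ tend to one estimator $X(\infty)$, and *stops* if they are all equal at some finite time.

The optimal estimator $Z(\infty)$ is the average of the signals, and has variance $1/n$. The *price of anarchy* is therefore $n\operatorname{Var}[X(\infty)]$.

A *counter machine* has a finite control and two counters, initially zero, which it can increment, decrement and test for zero. Whether a given counter machine halts is undecidable [7].

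### 1.2 Statements of the main results

- The quality of the limit can encode the halting problem.

  **Theorem (4.3).** *There is an algorithm which, given a counter machine and rationals $\varepsilon>0$ and $\Gamma>1+\varepsilon$, outputs a connected graph with the following properties.*

  1. *If the machine halts, then the process stops, and $n\operatorname{Var}[X(\infty)]\le1+\varepsilon$.*
  2. *If it does not halt, then the process converges but never stops, and $n\operatorname{Var}[X(\infty)]\ge\Gamma$.*
  3. *If it does not halt within $T\geq 1$ steps, then $n\operatorname{Var}[X_v(T)]\ge\Gamma$ for every $v$.*

- Consequently the long run behavior of the process cannot be predicted from the graph.

  **Corollary (4.4).** *Even among graphs on which the process converges:*

  1. *No algorithm distinguishes price of anarchy at most $1+\varepsilon$ from price of anarchy at least $\Gamma$. In particular, none approximates $\operatorname{Var}[X(\infty)]$ within a constant factor.*
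  2. *It is undecidable whether the process stops.*
  3. *There is no computable $f$ such that $\operatorname{Var}[X_v(f(n))]\le2\operatorname{Var}[X(\infty)]$ always holds.*

#### 1.2.1 Outline of the proof

On the interval of length four the optimal estimator always remains a combination of the four current estimators, but no agent sees more than three of them. We run this process, slowed down, on a ring of cliques.

Each improvement that travels around the ring carries some noise, which the next agent cannot remove until one iteration later. By then the noise has been passed on. It therefore moves in one direction only, although the graph is undirected, and we use it to compute. When the computation halts, one clique gets to see all four estimators.

Section 3 describes the clock and the computation, and Section 4 combines them. Appendix A shows how to start the ring exactly from i.i.d. signals.

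## 2 General Proofs

### 2.1 Feet and Domination

As in [9], we view unbiased estimators as points of a Euclidean space whose inner product is the covariance. For a finite set $A$, let $F(A)$ be the point of the affine hull $\operatorname{aff}A$ closest to the origin. Thus $X_v(t+1)=F(X_w(t):w\in N(v))$.

Say that $x$ *dominates* $y$ if $\langle x,y-x\rangle=0$. The points dominated by $x$ form an affine space, and all of them other than $x$ are longer than $x$. The point $F(A)$ is the unique point of $\operatorname{aff}A$ that dominates $A$. We will constantly use the following *copying rule*: an agent that sees $x$, and sees only points dominated by $x$, holds $x$ next.

**Lemma 2.1.**

1. *If $d\ne c$ dominates $c$ and $y\perp c,d$, then*
$$F(c,d+y)=(1-s)c+s(d+y),\qquad s=\frac{|d-c|^2}{|d-c|^2+|y|^2}.$$
*In particular, seeing $c$ and $F(c,d+y)$ is equivalent to seeing $c$ and $d+y$.*
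2. *If $y_1,\dots,y_r\perp c,d$, then $F(c,d+y_1,\dots,d+y_r)=F\big(c,d+F(y_1,\dots,y_r)\big)$.*
3. *Let $c$ dominate $a$, and let $d=F(a,b,c)\neq c$. There is a $\lambda\ne0$ such that $F(a,b+y,c)=F(c,d+\lambda y)$ for all $y\perp a,b,c$.*

*Proof.* Part 1 is a minimization in one variable.

For part 2, let $y=F(y_1,\dots,y_r)$. The hull on the left is obtained from the hull of $c$ and $d+y$ by adding the directions $y_i-y$. These are orthogonal to both $c$ and $d+y$, so they do not change the closest point.

For part 3, write $d=c+\lambda(b-c)+\lambda_1(a-c)$. If $\lambda=0$ then $d=F(a,c)=c$, so $\lambda\ne0$. Hence $\operatorname{aff}(a,b+y,c)=\operatorname{aff}(a,c,d+\lambda y)$. The direction $a-c$ is orthogonal to both $c$ and $d+\lambda y$, so $a$ can be dropped. ∎

### 2.2 Masses and Products

We allow vertices to have positive rational *masses* $m(u)$. This is only notation for an ordinary graph: multiply the masses by a common denominator, replace each $u$ by a clique of $m(u)$ agents, and join the cliques of adjacent vertices completely. The agents of one clique have the same neighborhood, so they agree from time 1 on.

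For functions on the vertices, write $\langle f,g\rangle=\sum_um(u)f(u)g(u)$. A function $s$ with $\langle s,1\rangle\ne0$ represents the unbiased estimator whose weights are proportional to $s$. Its variance is proportional to $\langle s,s\rangle/\langle s,1\rangle^2$. Therefore $X_u(t)$ is represented by $s_u(t)$, where

$$s_u(1)=1_{N(u)},\qquad s_u(t+1)=\text{the projection of }1\text{ onto }\operatorname{span}\{s_w(t):w\in N(u)\}.\tag{1}$$

Such a projection $s$ satisfies $\langle1-s,s\rangle=0$, and it dominates $g$ exactly when $\langle 1-s,g\rangle=0$.

The *strong product* of two graphs has vertices $(u,v)$ and neighborhoods $N(u)\times N(v)$.

**Lemma 2.2.** *In a strong product, $s_{(u,v)}(t)=s_u(t)\otimes s_v(t)$. In particular, $\operatorname{Var}[X_{(u,v)}(t)]=\operatorname{Var}[X_u(t)]\operatorname{Var}[X_v(t)]$.*

*Proof.* This holds for $t=1$. By induction, the span in (1) is the tensor product of the two spans. The projection of $1\otimes1$ onto it is the tensor product of the two projections. ∎

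## 3 Analytic Examples

### 3.1 Interval of Length Four

On the interval of length four each endpoint copies its neighbor from the second iteration on. The estimators of the two middle agents then follow the recursion

$$p_{k+1}=F(p_{k-1},p_k,p_k'),\qquad p'_{k+1}=F(p'_{k-1},p_k,p_k').\tag{2}$$

It was solved for one starting point in [9]. We need a little more generality. Call $(p_0,p_0',p_1,p_1')$ a *clock* if:

- $p_0\ne p_0'$ and $p_1\ne p_1'$;
- $|p_0|=|p_0'|$ and $|p_1|=|p_1'|$;
- each of $p_1,p_1'$ dominates both $p_0$ and $p_0'$.

Let $\mathcal A$ be the affine hull of the four points, and let $o=F(p_0,p_0',p_1,p_1')$.

**Lemma 3.1.** *For every $k$, the points $p_k,p_k',p_{k+1},p'_{k+1}$ form a clock and are an affine basis of $\mathcal A$. The sequences $p_k$ and $p_k'$ have a common limit $p_\infty\neq o$. Both $|o|$ and $|p_\infty|$ are continuous functions of the Gram matrix of the initial clock.*

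*Proof.* The hypotheses give $p_0-p_0'\perp p_1,p_1'$ and $p_1-p_1'\perp p_0,p_0'$. They also show that the midpoints of the two pairs are orthogonal to both differences. So, in orthonormal coordinates centered at $o$, we have for $k=0,1$

$$p_k,p_k'=\begin{cases}(\pm r_k,0,h_k),&k\text{ even},\\(0,\pm r_k,h_k),&k\text{ odd},\end{cases}\qquad r_k\ne0 .$$

Put $\Delta_k=h_{k-1}-h_k$. Domination of $p_{k-1}$ by $p_k$ reads $r_k^2=h_k\Delta_k$. We may thus orient the third axis so that $h_1,\Delta_1>0$. The recursion (2) preserves this form, with

$$r_{k+1}=-\frac{h_k\Delta_kr_{k-1}}{r_{k-1}^2+\Delta_k^2},\qquad \frac1{h_{k+1}}=\frac1{h_k}+\frac{\Delta_k^2}{h_kr_{k-1}^2}.$$

Hence $r_k\ne0$ and $h_k,\Delta_k>0$ for all $k\geq1$. This proves the first claim.

Let $\delta_k=1/h_k-1/h_{k-1}=\Delta_k/(h_kh_{k-1})$. For $k\ge2$, substituting $r_{k-1}^2=h_{k-1}\Delta_{k-1}$ gives $\delta_{k+1}=\delta_k\Delta_k/\Delta_{k-1}$. So $\beta=\Delta_k/\delta_{k+1}>0$ does not depend on $k\geq1$, and then neither does

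$$\gamma=h_{k-1}+\beta/h_k .$$

Since $h_{k+1}<h_k$, we have $h_k+\beta/h_k<\gamma$. Thus $h_k$ lies between the two positive roots of $h^2-\gamma h+\beta$, and decreases to the smaller root $h_\infty$. Also $r_k^2=h_k\Delta_k\to0$, so $|p_\infty|^2=|o|^2+h_\infty^2$. Continuity follows from these formulas and from affine independence. ∎

For four independent signals, consider the clock

$$p_0=X_1,\quad p_0'=X_2,\quad p_1=\tfrac13(X_1+X_2+X_3),\quad p_1'=\tfrac13(X_1+X_2+X_4).\tag{3}$$

Here $|o|^2=\frac14$ and $(h_0,h_1,h_2)=(\frac12,\frac16,\frac3{22})$. So $\beta=\frac14$, $\gamma=2$ and $|p_\infty|^2=2-\sqrt3$, the value found in [9]. Note that $4(2-\sqrt3)>1.07$.

### 3.2 Directed Circuits

A *circuit* is a finite set $\Lambda$ of *wires*, each with a nonempty set of inputs $\mathrm{In}(j)\subseteq\Lambda$. Its state $y^i:\Lambda\to\mathbb R^6$ evolves by

$$y^{i+1}_j=F\big(y^i_l:l\in\mathrm{In}(j)\big).$$

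**Proposition 3.2.** *From a counter machine one can construct a circuit, an initial state with coordinates in $\{0,\pm1\}$, and two* flag *wires $+$ and $-$, such that:*

- *Every wire is an input of some wire, $y^0_+=0$, and $y^i_-=-y^i_+$ for all $i$.*
- *If the machine halts, then $y_+^i\ne0$ for some $i$.*
- *If it does not halt within $T$ steps, then $y^i_+=0$ for all $i\le T$.*

Encoding numbers by lines goes back to von Staudt. Negated copies of the variables also appear in [1].

*Proof.* We represent a line $[y]$ through the origin by a pair of wires holding $y$ and $-y$. The length of $y$ is irrelevant. Wires with one input act as delays, and carry the finitely many constant lines used below.

*Projection.* Let $y,d_1,\dots,d_r$ be nonzero vectors in $\operatorname{span}(e_1,e_2,e_3)$, with $r\le3$. Let $P$ be the projection onto the orthogonal complement of $\operatorname{span}(d_1,\dots,d_r)$. The following three stages compute $\pm\alpha Py$ for some $\alpha>0$. We say that they project $y$ *off* $d_1,\dots,d_r$.

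First, for all signs $\epsilon,\eta$, compute $F(\epsilon e_{3+i},\eta d_i)=\epsilon c_i+\eta d_i'$. Here $c_i$ and $d_i'$ are positive multiples of $e_{3+i}$ and $d_i$. Second, compute

$$F(\eta y,\ \epsilon c_1\pm d_1',\dots,\epsilon c_r\pm d_r')=F(\eta Py,\epsilon c_1,\dots,\epsilon c_r),$$

where both signs of each $d_i'$ are included. If $Py=0$ this is $0$. Otherwise the vectors on the right are nonzero and orthogonal. The result is then $\eta\alpha Py+\epsilon z$, where $\alpha>0$ and $z\perp Py$ do not depend on the signs. Third, combine the two values of $\epsilon$ to get $\eta\alpha Py$.

*Variables.* A variable is a line $[e_1+xe_2]$. As a Boolean it is false if $x=0$ and true otherwise. Projecting $[e_3+xe_2]$ off $e_1-e_3$ and then off $e_3$ *converts* it to the variable $[e_1+2xe_2]$.

*NOR.* Given variables $\ell,\ell'$, project $e_2+e_3$ off $e_1,\ell,\ell'$. The result is $[e_2+e_3]$ if both are false, and $[e_3]$ otherwise. Converting it gives their NOR. Hence all Boolean functions are available.

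*Equality.* Given variables $\ell,\ell'$ with values $x,x'\ne0$, project $e_1+e_3$ off $\ell,\ell'$ and then off $e_1$. The result is $[e_3]$ if $x\ne x'$, and $[e_3-\frac{x}{1+x^2}e_2]$ if $x=x'$. Converting it gives the truth value of $x=x'$.

*Conditional halving.* By the NOR construction, any Boolean can be turned into a line that is $[e_2+e_3]$ when it is true and $[e_3]$ when it is false. Project a variable off this line and then off $e_3$. This halves $x$ in the first case and preserves it in the second.

We store a counter as two variables $x,x'$, both initially $1$. Its value is $\log_2(x/x')$. The operations above increment it, decrement it and test it for zero. We store the control state in Booleans.

One step of the machine is thus a layered circuit, of some depth $d$. Identify its output layer with its input layer. Start this layer with the initial configuration and the constants, and start the other layers at zero. Layers of zeros produce zeros, so one nonzero layer circulates, and it performs a machine step every $d$ steps.

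The flags are an extra pair of wires in the output layer, initially zero. They are obtained by projecting the Boolean "the machine has halted" off $e_1$. Finally, add one wire, initially zero, whose inputs are all the wires, itself included. ∎

Replacing a non-flag wire by several copies, each with the same inputs, outputs and initial value, preserves these properties.

## 4 A Network That Computes

### 4.1 The Ring

Fix a circuit as in Proposition 3.2. Add a *ground* wire $0$, with $\mathrm{In}(0)=\{0\}$ and value $y_0^i=0$.

The network has two isomorphic halves, and primes denote the other half. The *core* of a half consists of a clique $H$ and of cliques $L_j,R_j,B_j$ for $j\in\Lambda\cup\{0\}$. The following pairs of cliques are completely joined:

- $H$–$L_j$, $H$–$R_j$, $L_j$–$R_j$, $R_j$–$B_j$ and $B_j$–$B_0$, for all $j$;
- $R_j$–$B_0$, for all $j$ **except the two flags**;
- $B_j$–$L'_l$ and $B'_j$–$L_l$, whenever $j\in\mathrm{In}(l)$.

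So the layers $L,R,B,L',R',B'$ form a ring. Each half also has *helpers*, which are needed only to start the process.

- *$H$-helpers* are adjacent only to each other and to agents of $H,L_j,R_j$. An *inner* $H$-helper has a neighbor in $H$. Every other one is *outer*: it has an inner neighbor and no neighbor in the core.
- *$B$-helpers* are adjacent only to each other and to agents of the $B_j$. Their *depth*, the distance from $\bigcup_jB_j$, is at most 3.

Given a clock, let $\mathcal N$ be the space of vectors orthogonal to its four points. Let $i\ge1$ and $k=2i-1$. The network is *in position $i$* if the following conditions hold, together with their images under exchange of the halves:

1. $H$ and the $H$-helpers hold $p_{k-1}$.
2. All $R_j$ and $B_j$ hold $p_k$, which dominates the estimators of the $B$-helpers.
3. $L_j$ holds $F(p_{k-1},p_k'+z_j)$, where $z_j=Ay^i_j$ and $A:\mathbb R^6\to\mathcal N$ is a nonzero multiple of a linear isometry.

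The map $A$ may depend on $i$ and on the half.

**Proposition 4.1.** *Let $\delta>0$ be rational. After copying wires, one can construct a network of this form which, started from i.i.d. signals, is in position 1 at time 4. Its clock satisfies $n|o|^2\le1+\delta$ and $n|p_\infty|^2\ge1.07$.*

We prove this in Appendix A.

### 4.2 Three Iterations

**Lemma 4.2.** *Suppose the network is in position $i$ at time $t$. If $y^i_+=0$, then it is in position $i+1$ at time $t+3$. Otherwise the process stops, and $X(\infty)=o$.*

*Proof.* Let $\Pi_k=\operatorname{aff}(p_{k-1},p_k,p_k')+\mathcal N$. This space is dominated by $p_{k+1}$. We claim that, for some $\lambda,\lambda'\ne0$ independent of $j$, the core evolves as follows.

| time | $H$ | $L_j$ | $R_j$ | $B_j$ |
|---|---|---|---|---|
| $t$ | $p_{k-1}$ | $F(p_{k-1},p_k'+z_j)$ | $p_k$ | $p_k$ |
| $t+1$ | $p_{k+1}$ | $p_{k+1}$ | $F(p_k,p_{k+1}+\lambda z_j)$ | $p_k$ |
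| $t+2$ | $p_{k+1}$ | $p_{k+1}$ | $p_{k+1}$ | $F(p'_{k+1},p_{k+2}+\lambda' z_j)$ |

*Time $t+1$.* Both $H$ and $L_j$ see $p_{k-1}$ and $p_k$. They also see $p_k'$, the former in $L_0$ and the latter in $B'$. They see nothing outside $\Pi_k$, so they hold $p_{k+1}$.

By Lemma 2.1(1), $R_j$ in effect sees exactly $p_{k-1}$, $p_k'+z_j$ and $p_k$. Lemma 2.1(3) gives its entry. Each $B_j$ keeps $p_k$ by the copying rule.

Inner $H$-helpers now lie in $\Pi_k$, and outer ones keep $p_{k-1}$. The $B$-helpers of depth 1 copy $p_k$, and the deeper ones remain dominated by it.

*Time $t+2$.* The cliques $H,L_j,R_j$ and the inner helpers copy $p_{k+1}$ from $H$. The outer helpers lie in $\Pi_k$.

For $j\ne0$, $B_j$ in effect sees exactly $p_k$, $p_{k+1}+\lambda z_j$ and $p'_{k+1}$. It sees the last of these because $j$ is an input of some wire. Lemma 2.1(3) again gives its entry. The clique $B_0$ sees $p_k,p_{k+1},p'_{k+1}$ and nothing outside $\Pi_{k+1}$, so it holds $p_{k+2}$.

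The $B$-helpers of depth at most 2 now hold $p_k$, which dominates the others.

*Time $t+3$.* The clique $H$ and all $H$-helpers hold $p_{k+1}$. Every $B_j$, and every non-flag $R_j$, copies $p_{k+2}$ from $B_0$. The $B$-helpers of depth 2 and 3 hold $p_k$, and those of depth 1 lie in $\Pi_{k+1}$, so $p_{k+2}$ dominates them all.

The clique $L'_l$ sees $p'_{k+1}$ and the estimators of $B_j$ for $j\in\mathrm{In}(l)$. By parts 1 and 2 of Lemma 2.1, it holds

$$F\big(p'_{k+1},\ p_{k+2}+\lambda'Ay_l^{i+1}\big).$$

It remains to consider $R_\pm$, which sees only $p_{k+1}$ and the estimator of $B_\pm$. If $y^i_+=0$, that estimator is $p_{k+2}$ and $R_\pm$ copies it. The network is then in position $i+1$.

Now suppose $y^i_+\neq0$. By Lemma 2.1(1), $B_\pm$ holds $x\pm z$ at time $t+2$, where $0\neq z\in\mathcal N$ and

$$x=(1-s)p'_{k+1}+sp_{k+2},\qquad 0<s<1 .$$

We have $|x\pm z|\le|p'_{k+1}|=|p_{k+1}|$, so $p_{k+1}$ does not dominate $x\pm z$. Hence at time $t+3$ the clique $R_\pm$ holds $(1-s')p_{k+1}+s'(x\pm z)$, with the same $s'\ne0$ for both signs.

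In the next iteration $H$ sees these two points. It also sees its own $p_{k+1}$, the point $p_{k+2}$ in $R_0$, and $p'_{k+2}$ in $L_0$. The affine hull of these five points contains $x$. Since $s<1$, it contains $p'_{k+1}$, and therefore all of $\mathcal A$.

At time $t+3$ every estimator in the network lies in $\mathcal A+\mathcal N$, and so all later ones do too. This space is dominated by $o$. Thus $H$ holds $o$ at time $t+4$, and $o$ spreads to every agent by the copying rule. ∎

### 4.3 Undecidability

**Theorem 4.3.** *There is an algorithm which, given a counter machine and rationals $\varepsilon>0$ and $\Gamma>1+\varepsilon$, outputs a connected graph with properties 1–3 of Section 1.2.*

*Proof.* Choose $q$ and $\delta$ with $1.07^q\ge\Gamma$ and $(1+\delta)^q\le1+\varepsilon$. Let $G$ be the network given by Propositions 3.2 and 4.1.

If the machine halts, Lemma 4.2 shows that the process on $G$ stops at $o$.

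If it does not halt, then the network is in position $i$ at time $3i+1$ for every $i$. The cliques $H$ and $H'$ disagree at all these times, so the process never stops. The estimator of $H$ converges to $p_\infty$. On any connected graph $\operatorname{Var}[X_v(t)-X_w(t)]\to0$ for all $v,w$ [9, Lemma 2.4], so all the estimators converge to $p_\infty$.

If the machine does not halt within $T$ steps, then the network is in position $T+1$ at time $3T+4\ge T+5$. Every agent is within distance 5 of $H$ or $H'$, and $\operatorname{Var}[X_w(t+1)]\le\operatorname{Var}[X_v(t)]$ for $w\in N(v)$. Hence $\operatorname{Var}[X_v(T)]\ge|p_{2T}|^2\ge|p_\infty|^2$ for every $v$.

So $G$ has the three properties, with constants $1+\delta$ and $1.07$. By Lemma 2.2, its $q$-th strong power has them with constants $1+\varepsilon$ and $\Gamma$. ∎

**Corollary 4.4.** *The three impossibility statements of Section 1.2 hold.*

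*Proof.* An algorithm for either of the first two tasks would decide halting. For the third, take $\varepsilon=1$ and $\Gamma=5$. If such an $f$ existed and the machine halted, then $n\operatorname{Var}[X_v(f(n))]\le4$. By property 3 the machine would halt within $f(n)+1$ steps, which again would decide halting. ∎

The model of [9] also allows signals with a general covariance matrix. In that setting even exact efficiency is undecidable, at least for singular matrices. Start the core, without helpers, in position 1. Then $Z(\infty)=o$, and $X(\infty)=Z(\infty)$ if and only if the machine halts.

## 5 Conclusion

Every iteration of this process is a simple calculation, but its limit cannot be computed from the graph. Nor can it be estimated by a simulation of computable length, since an inefficient phase may last as long as a halting computation does. Several questions remain:

- For i.i.d. signals, is it decidable whether $X(\infty)=Z(\infty)$ exactly? Our graphs only come within a factor $1+\varepsilon$ of the optimum.
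- Our graphs contain large cliques. Does the theorem hold for graphs of bounded degree?
- The simulation uses exact linear dependences. Does the limit become computable after a small random perturbation of the signal variances?

## A Analysis of the First Four Iterations

We prove Proposition 4.1, using masses and the representation (1).

The *charge* of a vertex $u$ under a function $s$ is $m(u)(1-s(u))$. We call $u$ *balanced* for $s$ if the charges in $N(u)$ sum to zero, that is, if $\langle1-s,1_{N(u)}\rangle=0$. Equation (1) gives the following criterion.

> (∗) Suppose every $w\in N(u)$ is balanced for $s$. Then $\langle 1-s,s_u(2)\rangle=0$. If moreover $s$ lies in the span of these $1_{N(w)}$, then $s_u(2)=s$.

### A.1 Padding

Let $s=\sum_w\alpha_w1_{N(w)}$. Suppose that $u$ has charge $-\chi<0$ and that $N(u)$ has total charge $-\tau<0$. Choose a positive integer $\nu>\alpha_u$ such that $\nu\tau/\chi$ is an integer.

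To *pad* $u$, replace it by a clique of $\nu$ copies. Each copy has mass $m(u)/\nu$, coefficient $\alpha_u/\nu$, and all the old neighbors of $u$. Attach to each copy $\nu\tau/\chi$ leaves, of mass $\chi/(\nu-\alpha_u)$ and coefficient zero.

The value of $s$ on a leaf is $\alpha_u/\nu$, so its charge is $\chi/\nu$. Hence all the copies and leaves are balanced. The neighborhoods of all other vertices keep their mass and charge. The neighborhood of a copy has mass

$$m(N(u))+\frac{\tau\nu}{\nu-\alpha_u}.\tag{4}$$

### A.2 The Construction

All choices are made identically in the two halves.

**Data.** Let $D$ be a set of 180 vertices of equal mass, to be fixed at the end. Divide it into twelve cells $D_i^\pm$, $1\le i\le6$, of size 15. For $y\in\mathbb R^6$, let $\hat y$ equal $\pm\frac25y(i)$ on $D_i^\pm$ and zero elsewhere.

For a non-flag wire of $\Lambda$ with initial value $y$, consider two families of sets $S\subseteq D$:

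- those with $|S\cap D_i^\pm|=5\pm4y(i)$ for all cells;
- those with $|S\cap D_i^\pm|=10\pm5y(i)$ for all cells.

The averages of $1_S$ over the two families are

$$\tfrac131_D+\tfrac23\hat y\qquad\text{and}\qquad\tfrac231_D+\tfrac56\hat y.\tag{5}$$

Replace the wire by one copy for each set in either family. Every wire $j$ now has a set $S_j$, where we take $S_j=D$ for the flags and the ground.

**Core.** For $j\in\Lambda$, let $g_j\ge1$ be the number of wires having $j$ as an input. Let $r=4\sum_{j\in\Lambda}g_j$.

Before padding, $H$ and each $B_j$ are single vertices of mass 1. Each $L_j$ and each $R_j$ consists of two vertices of equal mass, called *ports*. Put $m(L_j)=1$ and $m(R_j)=g_j$ for $j\in\Lambda$. Put $m(L_0)=r$, and choose $m(R_0)$ so that the $R_j$ adjacent to $B_0$ have total mass $r$.

Each port $u$ gets a set $S_u$. The two ports of $R_j$ get $\emptyset$ and $S_j$, and those of $L_j$ get $\emptyset$ and $D$.

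Fix an integer $\kappa$ exceeding the total mass of both cores plus one. Let $\sigma$ be a sufficiently large integer, and put $K=(2\kappa-1)\sigma/r$.

**$B$-helpers.** For each $j\in\Lambda\cup\{0\}$, add a vertex $T_j$ adjacent to $B_j$ and $B_0$. Add a vertex $Q$, of mass $3/(\kappa-1)$, adjacent to all the $B_j$. Choose the masses of the $T_j$ so that

$$\kappa\,m\big(N(B_j)\cap N(B_0)\big)=Kg_j\quad(j\in\Lambda),\qquad m(N(B_0))=\sigma .$$

They are positive for large $\sigma$, because $\sum_j Kg_j/\kappa<\sigma/2$. Let

$$a=\kappa1_{N(B_0)} .$$

For a rational $\theta\in(\frac12,1)$, add also:

- a triangle $Q_0,Q_1,Q_2$ of unit masses, joined to $Q$;
- a triangle $P_1,P_2,P_3$ of masses $2/(2\theta-1)$, joined to $Q_1$ and $Q_2$;
- a set $W$ of twelve vertices of mass $1/(1-\theta)$: for each $i\in\{1,2\}$ and $l\in\{1,2,3\}$, two vertices adjacent to $Q_i$ and $P_l$.

Let $\varphi=\theta(1_{N(Q_1)}+1_{N(Q_2)}-2\cdot1_{N(Q_0)})$. It equals $\theta$ on $W$, $2\theta$ on the $P_l$, and zero elsewhere. Under $a+\varphi$, the charge of $Q$ is $-3$, that of each $P_l$ is $-2$, and that of each $Q_i$ and each vertex of $W$ is $1$. Summing over neighborhoods shows that these eighteen added vertices are balanced for $a+\varphi$.

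Now pad $B_0$ for $a$, with $\nu=2\kappa$. Pad also the other $B_j$, the $T_j$ and $Q$, whose neighborhoods have negative charge for large $\sigma$. By (4), the neighborhood of a copy of $B_0$ has mass $(2\kappa-1)\sigma=Kr$. That of a copy of $B_j$, $j\in\Lambda$, has mass $Kg_j$.

**$H$-helpers.** Add a vertex $J$ of mass 1, adjacent to $H$ and to all ports. For each port $u$ add:

- a vertex $u_+$ adjacent to $u,H,J$;
- two adjacent vertices $u_1,u_2$ of equal mass, both adjacent to $u$ and $H$, with $u_2$ also adjacent to all of $S_u$.

For a large integer $K_1$, let

$$b=(K+K_1)1_{N(J)}-K_11_{N(H)},\qquad p_0=b+1_D .$$

So $b=K$ on $H$, $J$, the ports and the $u_+$, while $b=-K_1$ on $u_1,u_2$. Note that $1_{N(u_2)}-1_{N(u_1)}=1_{S_u}$.

Let $M_u=\langle a,1_{N(u)}\rangle$ for a port in $R$, and $M_u=\langle a',1_{N(u)}\rangle$ for a port in $L$. This number is at least $\kappa$ and does not depend on $\sigma$. Choose $x=m(u_+)$ and $x'=m(u_1)+m(u_2)$ so that

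$$m(N(u))=\langle b,1_{N(u)}\rangle=M_u .\tag{6}$$

These equations have the form $x+x'=\omega_1$ and $Kx-K_1x'=\omega_2$. Here $\omega_1>0$ by the choice of $\kappa$, and $\omega_2\le M_u-K<0$. The solution is therefore positive for large $K_1$.

The remaining charges are computed under $p_0$, which gives charge zero to $D$. By (6), $u$ is balanced. So the charge of $N(u_1)=\{u_1,u_2,u,H\}$ is minus the charge of the rest of $N(u)$. That rest consists of $J$, of charge $1-K$, of other vertices of negative charge, and of $B$-vertices of total charge less than $\kappa$. Thus $N(u_1)$ and $N(u_2)$ have the same positive charge.

Balance $u_1$ and $u_2$ by adding a vertex $u_*$ of suitable mass, adjacent to $u_1,u_2,H,J$. Likewise, the neighborhood of each $d\in D$ has positive charge. Balance $d$ by adding a vertex $d_*$ adjacent to $d,H,J$.

Finally add a vertex $U$ adjacent to $H$, $J$ and all the $u_+,u_*,d_*$. On all these vertices, and on $U$, we have $p_0=K$. Make $U$ so heavy that all their neighborhoods have negative charge, and pad them all, including $U$.

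The helpers have the form required in Section 4.1, with the vertices of $D$ among the outer $H$-helpers. The construction gives the following balance conditions.

- **For $a$:** the copies of $B_j,T_j,Q$, their leaves, and, by (6), the ports of $R$ and $L'$.
- **For $a+\varphi$:** all $B_j$ and all $B$-helpers.
- **For $p_0$:** $H$, the $H$-helpers, the ports, and all $B_j$ and $B'_j$.

The last claim holds for $B_j$ and $B_j'$ because their neighbors among the ports of either half have mass $g_j$, or $r$ when $j=0$.

**The mass of $D$.** No choice so far depended on $m(D)$. Let $c$ be the projection of $1$ onto $\operatorname{span}(a,b,b')$, and let $e=c-b'+\varphi$. These functions vanish on $D$ and $D'$, so we may set

$$m(D)=\langle e,e\rangle .$$

Put $f=p_0'+e=c+\varphi+1_{D'}$ and $p_1=f+1_D$.

### A.3 The Iterations

*Time 2.* By (∗):

- the copies of $B_j$ and $T_j$ hold $a$, and those of $Q$ hold $a+\varphi$;
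- $H$ holds $p_0$;
- a port $u$ holds $b+1_{S_u}$, since the neighborhoods of its neighbors meet $D$ only inside $S_u$.

Also by (∗), $p_0$ dominates the estimators of the ports and $H$-helpers, and $a+\varphi$ dominates those of the $B$-helpers. A leaf attached to a vertex $w$ holds $1_{N(w)}$.

*Time 3.* Since the copies of $B_0$ and $B_0'$ are balanced for $p_0$, it dominates $a$ and $a'$. So $H$, the ports and the inner helpers copy $p_0$, and the outer helpers remain dominated by it.

The $B$-helpers of depth at most 2 hold $a$ or $a+\varphi$. Those of depth 3 are the $P_l$ and $W$, and they remain dominated by $a+\varphi$.

A copy $w$ of $B_j$, $j\neq0$, sees the span of

$$a,\quad b,\quad b',\quad\varphi,\quad1_{D'},\quad1_{S_j},\quad1_{N(w)} .$$

The last function does not affect the projection of $1$. Indeed, $b-a$ and $b'-a$ are orthogonal to $a$, so $c$ is an affine combination of $a,b,b'$. Since $w$ is balanced for all three, it is balanced for $c$.

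The supports of $\varphi,1_{D'},1_{S_j}$ are disjoint from each other and from those of the other four functions. Hence $B_j$ holds $f+1_{S_j}$. In the same way $B_0$, which sees $1_D$, holds $p_1$. Note that $p_1$ dominates $a$, $a+\varphi$, $p_0$, $p_0'$ and every $f+1_S$.

By symmetry $(p_0,p_0',p_1,p_1')$ is a clock: the first pair differ on $D$, and the second on $W$. All four functions are constant on $D$, so every $\hat y$ is orthogonal to them and to $1$.

*Time 4.* The clique $H$ and all its helpers hold $p_0$. Every $B_j$ and $R_j$ copies $p_1$. The flag cliques $R_\pm$ do so from $B_\pm$, because $S_\pm=D$. The $Q_i$, the $P_l$ and $W$ copy $a+\varphi$. The other $B$-helpers see only estimators dominated by $p_1$.

The clique $L'_l$ sees $p_0'$ and the functions $f+1_{S_j}$ for $j\in\mathrm{In}(l)$. Since $f$ dominates $p_0'$, we have $e\perp p_0'$ and $\langle e,1\rangle=\langle e,e\rangle=m(D)$. It follows that

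$$\psi=e-1_D$$

is orthogonal to $1$, $p_0'$, $p_1$ and every $\hat y$. The same is true of every function on $D$ that sums to zero on each cell.

A flag or the ground contributes $p_1$ to the view of $L_l'$. Any other input, with initial value $y$, appears together with all its copies. By (5), the averages of $f+1_S$ over its two families are

$$p_0'+\zeta\,(p_1+\hat y-p_0')+(1-\zeta)\psi,\qquad\zeta=\tfrac23,\ \tfrac56 .$$

So the span seen by $L_l'$ contains $p_0'$ and all the $p_1+\hat y^0_j$, $j\in\mathrm{In}(l)$. It is contained in the span of these functions, of $\psi$, and of the functions with zero sum on each cell. The last two kinds do not affect the projection of $1$.

By Lemma 2.1(2), $L'_l$ therefore holds $F(p_0',p_1+Ay_l^1)$, where $Ay$ is a fixed nonzero multiple of $\hat y$. The network is in position 1.

### A.4 The Variances

Let $\theta\to1$, and write $M=m(W)=12/(1-\theta)$. All masses outside $D,D',W,W'$ stay bounded, and $a,b,c$ do not depend on $\theta$. So $m(D)=\langle\varphi,\varphi\rangle+O(1)\sim M$, and the total mass is asymptotic to $4M$.

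The functions $p_0$ and $p_1$ differ from $1_D$ and $1_D+1_{D'}+1_W$ by functions of bounded norm. Hence $n$ times the covariance matrix of our clock tends to 4 times that of the clock (3). By Lemma 3.1,

$$n|o|^2\to1,\qquad n|p_\infty|^2\to4(2-\sqrt3)>1.07 .$$

For each rational $\theta$ all masses are rational, and both quantities are explicitly computable algebraic numbers. Trying $\theta=\frac23,\frac34,\frac45,\dots$ therefore yields the required network. This proves Proposition 4.1. ∎
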